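# From Single Queries to Whole Workloads: Near-Optimal Synopses for Distinct Combination Estimation in GROUP-BY Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments score distinct combination estimators on workloads of randomly chosen attribute sets, but existing theory concerns either one query or the worst query. We ask how many bits must be kept about a table with $N$ rows and $k$ attributes to achieve Q-error $\alpha$ on all but a fraction $\delta$ of such a workload. The answer is $(1/\delta)^{\log N/\log\alpha}$, up to a factor $O(\log\log N)$ in the exponent and an overall factor $\log k$. The upper bound assumes nothing about the data distribution. The lower bound holds even when all single-attribute histograms are free. In particular, $N^{0.01}$ bits give polylogarithmic Q-error on 99% of all GROUP-BY queries, whereas a sample of that size can have Q-error of order $N^{0.495}$. The guarantee extends to range filters.

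## I. Introduction

A table with $k$ attributes admits $2^k$ GROUP-BY clauses, and an optimizer must estimate all their result sizes from one set of statistics. For example, the Census table studied by Zhang, Yang, Wang and Sui [1] has 68 attributes. Their workload generator enumerates or samples attribute combinations, and estimators are compared by their errors over the resulting queries. This protocol suggests a question that, to our knowledge, has not been studied: how much must be remembered about a table to answer *most* of its GROUP-BY queries?

**Background:** A sample of $n$ rows supports every query, but its worst-case Q-error is of order $\sqrt{N/n}$ [2]. A sketch [4] is accurate, but only for an attribute set fixed in advance. A synopsis with constant Q-error on every attribute set needs $2^{\Omega(k)}$ bits [5]. This leaves three questions.

**Q1.** Does every table have a small synopsis that is accurate on most attribute sets?

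**Q2.** How must its size grow as the Q-error and the fraction of failed queries decrease?

**Q3.** Can it handle filters, and can it be obtained from pre-specified sketches?

**Contributions and Findings:** Let $R=\log N/\log\alpha$.

**(1) An upper bound for every table.** A synopsis of $(1/\delta)^{O(R\log\log N)}\log k$ bits suffices (Theorem 1). For fixed $\delta$, the size is $2^{O(R\log 2R)}\log k$.

**(2) A nearly matching lower bound.** At least $(1/\delta)^{\Omega(R)}$ bits are necessary (Theorem 2).

**(3) A separation between percentiles and averages.** With $N^{o(1)}$ bits, the 99th percentile of the Q-error can be $N^{o(1)}$. No guarantee better than $N^{1/2-o(1)}$ is possible for its mean (Proposition 1).

**(4) Extensions.** We cover range filters and sketches placed on random attribute sets. As a by-product, we improve the sample complexity of learning XOS functions from $2^{O(1/\varepsilon^2)}\log k$ [9] to $(1/\varepsilon)^{O(1/\varepsilon)}\log k$.

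**Organization:** Section II gives the model and earlier work, and Section III collects the tools. Sections IV–VI answer Q1–Q3. Section VII discusses what remains open, and Section VIII concludes.

## II. From Single Queries to Workloads: Concepts and Synopses

### A. Problem Definition

A table has $N$ rows, possibly repeated, and attributes $[k]=\{1,\dots,k\}$, where $2\le k\le N$. For $S\subseteq[k]$, let $D(S)$ be the number of distinct value combinations on $S$, with $D(\emptyset)=1$. The Q-error of an estimate $\hat D$ is $\max(\hat D/D,D/\hat D)$. We write $\log$ for the base-2 logarithm.

A *workload* is a distribution on subsets of $[k]$. The workload $\mu_p$ includes each attribute independently with probability $p$, so $\mu_{1/2}$ weights all queries equally. The *stratified* workload chooses a size uniformly from $\{0,\dots,k\}$ and then a uniform set of that size.

**Definition 1.** An $M$-bit *synopsis* consists of an encoder, which maps tables to $M$-bit strings, and a decoder, which maps a string and a set $S$ to an estimate. It is *$(\alpha,\delta)$-accurate* if, for every table, a query drawn from the workload has Q-error above $\alpha$ with probability at most $\delta$.

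### B. Taxonomy of Existing Guarantees

**Sampling-based estimators.** Charikar et al. [2] established the $\sqrt{N/n}$ barrier. Copying their hard column into every attribute makes every nonempty query hard, so random workloads do not remove it. Freitag and Neumann [3] add single-attribute sketches to the sample. Zhang et al. [1] prove a lower bound of order $(N/n)^{1/4}$ when the marginals are known.

**Sketches for all projections.** Cormode, Dickens and Woodruff [5] study the closest model, in which the query is adversarial. For binary tables they obtain Q-error $2^{ak}$ from about $2^{H(1/2-a)k}$ sketches, where $H$ is the binary entropy. Our lower bounds use their encoding of bits as unions of boxes.

**Learned estimators.** Models such as that of Kipf et al. [6] are trained on labeled queries and evaluated empirically.

**Approximation of set functions.** Boucheron, Lugosi and Massart [7] showed that logarithms of projection counts are self-bounding, which is the property in Lemma 1(a). Feldman, Kothari and Vondrák [8] approximate self-bounding functions by low-degree polynomials in few variables, using noise smoothing; see also [9]. Kelman et al. [10] show that a Boolean function of constant variance and total influence $I$ is concentrated, to constant error, on $2^{O(I\log I)}$ Fourier coefficients.

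### C. Limitations of Existing Results

The bounds of [5] are exponential in $k$ and do not address typical queries. Applying [8] to $\log D$ gives a synopsis of $2^{\tilde O(R^2/\delta^2)}\log k$ bits. For fixed $\delta$ and $p=1/2$, the exponent $R\log R$ can also be extracted from [10]. However, passing from total influence to a failure probability by Markov's inequality puts a power of $1/\delta$ in the exponent. We show that the correct dependence is $\log(1/\delta)$.

## III. Analytical Setup

**Notation.** Let $x_j$ indicate whether $j\in S$, and let $\partial_jh(S)=h(S\cup\{j\})-h(S\setminus\{j\})$. For $K\ge1$, let $\mathcal H_K$ be the class of nondecreasing set functions $h$ with values in $[0,1]$ such that
$$\sum_{j\in S}\partial_jh(S)\le K\quad\text{for every }S.$$
Fixing some coordinates preserves membership in $\mathcal H_K$.

Fourier coefficients and norms refer to a measure $\mu_{p'}$, with $p'$ chosen later. Put
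$$\sigma=\sqrt{p'(1-p')},\qquad \lambda'=\min(p',1-p'),\qquad \kappa=9/\lambda'.$$
The functions $\chi_T=\prod_{j\in T}(x_j-p')/\sigma$ are orthonormal, and $\hat h(T)=\mathbb E[h\chi_T]$. We use the identities
$$\sigma\,\partial_jh=\sum_{T\ni j}\hat h(T)\chi_{T\setminus\{j\}},\qquad p'\sum_j\mathbb E\,\partial_jh=\mathbb E\sum_{j\in S}\partial_jh(S).\tag{1}$$

**Cited results.** We use three published theorems.

1. *Loomis–Whitney inequality* [11]. For nonempty $S$, we have $D(S)^{|S|-1}\le\prod_{j\in S}D(S\setminus\{j\})$.

2. *Hypercontractivity* [12, Ch. 10]. Let $0<s\le1/4$ and define $r(s)$ by $1/r(s)=1/2+s$. For $\rho=(\lambda')^s\sqrt{(1-2s)/(1+2s)}$, every function $v$ satisfies $\sum_T\rho^{2|T|}\hat v(T)^2\le\|v\|_{r(s)}^2$. Since $\rho\ge\kappa^{-s}$,
$$\Big(\sum_{|T|\le t}\hat v(T)^2\Big)^{1/2}\le\kappa^{st}\|v\|_{r(s)}.\tag{2}$$

3. *Tal's theorem* [13]. Let $F$ be computed by an AND/OR circuit over literals, of depth at most 5 and with at most $Z\ge2$ gates. Under the uniform measure, $\sum_{|U|=t}|\hat F(U)|\le2(C\log^4Z)^t$ for an absolute constant $C$.

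## IV. Can a Small Synopsis Answer Most GROUP-BY Queries?

**Theorem 1.** *Let $0<\lambda,\delta\le1/2$ and $300\le\alpha\le N$. Put $R=\log N/\log\alpha$ and $\Lambda=\min(2R/\delta,\log N)$. There is a synopsis of $M_0\log k$ bits, where*
$$\log M_0=O\Big(R\,\log\frac1\delta\,\log\Lambda\,\log\frac1\lambda\Big),$$
*that is $(\alpha,\delta)$-accurate under $\mu_p$ for every $p\in[\lambda,1-\lambda]$, provided the decoder is told $p$. It can be built with probability $0.99$ in $\mathrm{poly}(N,M_0)$ arithmetic operations, and a query takes $\mathrm{poly}(k,M_0)$ operations.*

Throughout this section, $f=\log D/\log N$, $\varepsilon=1/(2R)$ and $J=\lceil1/\varepsilon\rceil$. It suffices to estimate $f$ within $2\varepsilon$.

The idea is to delete a random fraction, of order $\varepsilon$, of the query's attributes. This never increases $f$ and usually decreases it by at most $\varepsilon$. It also damps Fourier coefficients exponentially in their degree. We then show that few low-degree coefficients matter, and store those.

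### A. What Happens When a Few Attributes Are Dropped?

Let $S_u$ keep each element of $S$ independently with probability $u$.

**Lemma 1.** *(a) $f\in\mathcal H_1$. (b) For every $S$, we have $\mathbb E[f(S)-f(S_u)]\le\ln(1/u)$.*

*Proof.* Taking logarithms in the Loomis–Whitney inequality gives $\sum_{j\in S}\partial_jf(S)\le f(S)\le1$, which proves (a). Consequently,
$$\frac{d}{du}\mathbb Ef(S_u)=\frac1u\,\mathbb E\sum_{j\in S_u}\partial_jf(S_u)\le\frac1u.$$
Integrating proves (b). ∎

Call $h_0,\dots,h_{J-1}$ *threshold tests* if they take values in $[0,1]$ and satisfy
$$h_i\le\tfrac18\ \text{ where }f\le i\varepsilon,\qquad h_i\ge\tfrac78\ \text{ where }f\ge(i+1)\varepsilon.$$

**Lemma 2.** *Let $p'=up$ with $e^{-\varepsilon/4}\le u\le e^{-\varepsilon/8}$. Let $h_i$ be threshold tests, and let the numbers $c_i(T)$ satisfy*
$$\sum_i\sum_Te^{-\varepsilon|T|/8}\big(\hat h_i(T)-c_i(T)\big)^2\le\delta/16.\tag{3}$$
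*Let $\nu(S)$ be the number of indices $i$ for which*
$$\tilde g_i(S):=\sum_Tc_i(T)\prod_{j\in T}\frac{ux_j-p'}{\sigma}\ \ge\ \frac38.$$
*Then $|\varepsilon\nu(S)-f(S)|\le2\varepsilon$ with probability at least $1-\delta$ over $S\sim\mu_p$.*

*Proof.* Let $g_i(S)=\mathbb Eh_i(S_u)$. If $f(S)\le i\varepsilon$, monotonicity of $f$ gives $g_i(S)\le1/8$. If $f(S)\ge(i+2)\varepsilon$, Lemma 1(b) and Markov's inequality give $f(S_u)\ge(i+1)\varepsilon$ with probability at least $3/4$. In that case $g_i(S)\ge21/32>5/8$.

The function $g_i$ is given by the formula for $\tilde g_i$ with $\hat h_i(T)$ in place of $c_i(T)$. Under $\mu_p$, the variables $(ux_j-p')/\sigma$ are independent, with mean zero and variance
$$\frac{u(1-p)}{1-up}\le e^{-\varepsilon/8}.$$
Hence (3) gives $\mathbb E_{\mu_p}\sum_i(g_i-\tilde g_i)^2\le\delta/16$. So with probability at least $1-\delta$, we have $|g_i-\tilde g_i|<1/4$ for all $i$.

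On this event, $i$ is counted whenever $f\ge(i+2)\varepsilon$ and never when $f\le i\varepsilon$. Thus $\lfloor f/\varepsilon\rfloor-1\le\nu\le\lceil f/\varepsilon\rceil$. ∎

### B. How Many Coefficients Must Be Kept?

We give two bounds. The first does not depend on $N$ or $k$. It is a real-valued counterpart of the theorem of [10], whose Remark 1.4 anticipates such variants, and the random partition in its proof comes from that work. The two-block step follows the Littlewood–Blei method for Bohnenblust–Hille inequalities, recently refined in [15], [16].

**Lemma 3.** *For an integer $\Delta\ge1$ and $0<\xi\le1/2$, there is $\gamma$ with $\log(1/\gamma)=O(\Delta\log(K\Delta/\xi)\log\kappa)$ such that every $h\in\mathcal H_K$ satisfies*
$$\sum_{|T|\le\Delta,\ |\hat h(T)|\le\gamma}\hat h(T)^2\le2\xi.$$

*Proof.* Fix an integer $d\ge1$. Given a partition of the coordinates into $2^m$ possibly empty parts, call $T$ *spread* if it has at most $d$ elements in each part. Put $s_m=1/(16d\,2^m)$ and $r_m=r(s_m)$. We prove by induction on $m$ that every $h\in\mathcal H_K$ satisfies
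$$\Big(\sum_{T\text{ spread}}|\hat h(T)|^{r_m}\Big)^{1/r_m}\le A_m:=8K\kappa^{d+m/16}.\tag{4}$$

*Step 1: one part.* Let $I_j=\sum_{T\ni j,\,|T|\le d}\hat h(T)^2$. Apply (2) to $\sigma\partial_jh$ with $s=1/4$. Since $0\le\partial_jh\le1$,
$$I_j^{2/3}\le\kappa^{d/3}\,\mathbb E(\partial_jh)^{4/3}\le\kappa^{d/3}\,\mathbb E\,\partial_jh.$$
By (1), $\sum_jI_j^{2/3}\le B:=K\kappa^{4d/3}$. Number the coordinates so that $I_1\ge I_2\ge\cdots$. Then $I_j\le(B/j)^{3/2}$.

Write $r=r_0$, so that $1-r/2\le1/(8d)$ and $r\ge7/4$. At most $j^d$ sets of size at most $d$ have largest element $j$. By Hölder's inequality, they contribute at most
$$j^{d(1-r/2)}I_j^{r/2}\le B^{3r/4}j^{-19/16}$$
to $\sum|\hat h(T)|^r$. We have $\sum_jj^{-19/16}<7$, and the empty set contributes at most 1. So the left side of (4) is at most $8B^{3/4}\le A_0$.

*Step 2: doubling.* Divide the $2^m$ parts into two equal groups, with unions $U$ and $V$. For spread sets $T\subseteq U$ and $T'\subseteq V$, put $a_{T,T'}=\hat h(T\cup T')$. Write $r=r_{m-1}$, so that $1/r_m=1/(2r)+1/4$. Apply Hölder's inequality in $T'$ and then in $T$, and apply Minkowski's inequality to the second factor. This gives
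$$\|a\|_{r_m}\le\Big(\sum_T\Big(\sum_{T'}a_{T,T'}^2\Big)^{r/2}\Big)^{\frac1{2r}}\Big(\sum_{T'}\Big(\sum_Ta_{T,T'}^2\Big)^{r/2}\Big)^{\frac1{2r}}.\tag{5}$$

Let $h_y\in\mathcal H_K$ be the function on $U$ obtained by fixing the coordinates in $V$ to $y$. The function $y\mapsto\widehat{h_y}(T)$ has Fourier coefficients $\hat h(T\cup T')$. A spread $T'$ has at most $2^{m-1}d$ elements, and $s_{m-1}2^{m-1}d=1/16$. By (2) and the induction hypothesis,
$$\sum_T\Big(\sum_{T'}a_{T,T'}^2\Big)^{r/2}\le\kappa^{r/16}\,\mathbb E_y\sum_T|\widehat{h_y}(T)|^r\le(\kappa^{1/16}A_{m-1})^r=A_m^r.$$
The other factor in (5) is symmetric. This proves (4).

*Step 3: choosing the partition.* Take $d=\min(\Delta,\lceil\log(12\Delta/\xi)\rceil)$. Let $L=2^m$ be the least power of two with $Ld\ge6\Delta$, so that $Ld<12\Delta$. Assign each coordinate to a uniformly random part.

If $d=\Delta$, every set of size at most $\Delta$ is spread. Otherwise, such a set fails to be spread with probability at most
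$$L\binom{\Delta}{d+1}L^{-d-1}\le L(e/6)^{d+1}\le\xi.$$
Since $\sum_T\hat h(T)^2\le1$, there is a partition for which the non-spread sets of size at most $\Delta$ contribute at most $\xi$.

Finally, $2-r_m\ge2s_m\ge1/(96\Delta)$. By (4), the spread sets with $|\hat h(T)|\le\gamma\le1$ contribute at most $\gamma^{1/(96\Delta)}A_m^2$. Take $\gamma=(\xi/A_m^2)^{96\Delta}$. ∎

For very small $\delta$, Lemma 3 costs a second factor $\log(1/\delta)$. We avoid this by using the fact that $D$ comes from a table.

**Lemma 4.** *Let $p'$ be a multiple of $2^{-b}$, let $\theta>0$, and let $h=1-e^{-D/\theta}$. For every integer $\Delta\ge1$,*
$$\sum_{|T|\le\Delta}|\hat h(T)|\le\big(\kappa(b+\log N)\big)^{O(\Delta)}.$$

*Proof.* Order the rows. Row $a$ is the first of its group under $S$ exactly when
$$\bigwedge_{a'<a}\ \ \bigvee_{j:\ \text{rows }a,a'\text{ differ on }j}x_j$$
is true. Exactly $D(S)$ rows have this property. Mark each row independently with probability $1-e^{-1/\theta}$. Then $h(S)$ is the probability that some marked row is the first of its group. Hence $h$ is an average of depth-3 circuits $\phi$ with $O(N^2)$ gates, and it suffices to prove the bound for each $\phi$.

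Substitute $x_j=\mathbf 1[y_j<p']$, where $y_j\in[0,1)$ has $b$ uniform binary digits. This gives a circuit $F$ on uniform bits, of depth at most 5 and with $O(N^2+k2^b)$ gates.

The sign $(-1)^{\text{first digit of }y_j}$ has mean zero, and its inner product with $\chi_{\{j\}}$ is $\lambda'/\sigma\ge\sqrt{\lambda'}$. So the coefficient of $F$ on the first digits of $(y_j)_{j\in T}$ equals $(\lambda'/\sigma)^{|T|}\hat\phi(T)$. Apply Tal's theorem at levels $0,\dots,\Delta$ and use $k\le N$. ∎

### C. What Does the Synopsis Cost?

*Proof of Theorem 1.* Let $b=\lceil\log(16/(\lambda\varepsilon))\rceil$. For each $p\in[\lambda,1-\lambda]$, the interval $[pe^{-\varepsilon/4},pe^{-\varepsilon/8}]$ has length at least $\lambda\varepsilon/16$. It therefore contains a multiple $p'$ of $2^{-b}$, and $p'\in[\lambda/2,1-\lambda]$. We perform the following construction for each such multiple. This costs a factor of at most $2^b$ in size, and always $\kappa\le18/\lambda$.

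We first choose threshold tests and parameters $\Delta,\gamma$ such that
$$\sum_i\sum_{|T|>\Delta}e^{-\varepsilon|T|/8}\hat h_i(T)^2\le\frac\delta{48},\qquad\sum_i\sum_{\substack{|T|\le\Delta\\|\hat h_i(T)|\le\gamma}}\hat h_i(T)^2\le\frac\delta{48}.\tag{6}$$

*Case 1: $1/(\varepsilon\delta)\le\log^2N$.* Here $\log(1/(\varepsilon\delta))\le2\log\Lambda$. Let $h_i$ be $f/\varepsilon-i$ clipped to $[0,1]$. Then $h_i\in\mathcal H_{1/\varepsilon}$ and $\sum_ih_i=f/\varepsilon$. By (1),
$$\sum_i\sum_T|T|\hat h_i(T)^2=\sigma^2\sum_{i,j}\mathbb E(\partial_jh_i)^2\le\frac{p'}\varepsilon\sum_j\mathbb E\,\partial_jf\le\frac1\varepsilon.$$
With $\Delta=\lceil(8/\varepsilon)\ln(48/\delta)\rceil$, the first sum in (6) is thus at most $e^{-\varepsilon\Delta/8}/(\varepsilon\Delta)\le\delta/48$. Lemma 3 with $\xi=\delta/(96J)$ supplies $\gamma$ for the second.

*Case 2: $1/(\varepsilon\delta)>\log^2N$.* Here $\Lambda=\log N$, and $\delta<\varepsilon$ because $\varepsilon\ge1/\log N$. Let $h_i=1-\exp(-D/(8N^{i\varepsilon}))$. These are threshold tests, since $N^\varepsilon=\sqrt\alpha>8\ln8$.

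The first inequality in (6) holds with $\Delta=\lceil(8/\varepsilon)\ln(48J/\delta)\rceil$. The second holds when $\gamma$ is $\delta/(48J)$ divided by the bound of Lemma 4.

*Size.* In both cases,
$$\Delta=O\big(R\log\tfrac1\delta\big),\qquad\log\tfrac1\gamma=O\big(\Delta\log\Lambda\log\tfrac1\lambda\big).$$
For each $i$, store a list of at most $4/\gamma^2$ sets of size at most $\Delta$, including all those with $|\hat h_i(T)|>\gamma$. Such a list exists by Parseval's identity. For each listed set, store a number $c_i(T)$ within $\gamma\sqrt{\delta/(192J)}$ of $\hat h_i(T)$. Set all other $c_i(T)$ to zero.

The stored coefficients contribute at most $\delta/48$ to the sum in (3), so (3) follows from (6). By Lemma 2, the estimate $N^{\varepsilon\nu(S)}$ is $(\alpha,\delta)$-accurate. Each entry takes $O(\Delta\log k+\log(J/(\gamma\delta)))$ bits, which gives the stated size and query time.

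*Construction.* We use the search of Kushilevitz and Mansour [14]. For $T\subseteq[j]$,
$$\sum_{T':\,T'\cap[j]=T}\hat h_i(T')^2=\mathbb E\big[h_i(X\cup Y)h_i(X'\cup Y)\chi_T(X)\chi_T(X')\big],$$
where $X,X'\subseteq[j]$ and $Y\subseteq[k]\setminus[j]$ are independent $p'$-biased sets. The random variable on the right has second moment at most 1, and one sample of it needs two exact GROUP-BY counts.

For $j=1,\dots,k$, extend each surviving set in both ways, discarding sets larger than $\Delta$. Estimate each weight within $\gamma^2/4$ and keep the sets whose estimate is at least $\gamma^2/2$. At most $4/\gamma^2$ sets survive each round, and no required set is lost. Estimate the final coefficients by sampling. By Chebyshev's inequality and a union bound, $\mathrm{poly}(k,M_0)$ samples suffice in total. ∎

**Corollary 1.** *The stratified workload has an $(\alpha,\delta)$-accurate synopsis of $2^{O(R\log^2(1/\delta)\log\Lambda)}\log k$ bits.*

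*Proof.* This workload is $\mu_p$ with $p$ uniform in $[0,1]$. Apply Theorem 1 with $\lambda=\delta/8$ and failure probability $\delta/4$, and output 1 when $p\notin[\lambda,1-\lambda]$. A decoder that draws $p$ from its conditional law given $S$ fails with probability at most $\delta/2$. The median of its output fails with at most twice that probability. ∎

## V. Is There Room for Improvement?

### A. How Large Must a Synopsis Be?

Call a workload *$\beta$-balanced* if it is invariant under permutations of the attributes and $\Pr[1\in S,\,2\notin S]\ge\beta$. We may take $\beta=p(1-p)$ for $\mu_p$ and $\beta=1/6$ for the stratified workload.

**Theorem 2.** *For every $\beta>0$ there is $c>0$ such that the following holds. Suppose $k\ge\log N$, $\alpha\le N^c$ and $1/\alpha\le\delta\le\beta/1024$. Under any $\beta$-balanced workload, every $(\alpha,\delta)$-accurate synopsis has at least $(1/\delta)^{cR}$ bits. This remains true if the decoder is given all single-attribute histograms.*

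*Proof.* We hide $m$ bits in the table so that more than a $\delta$ fraction of the queries each reveal one of them. Put
$$r=\lfloor\log_4(\beta/\delta)\rfloor-4,\quad q=\lceil(3\alpha^2)^{1/r}\rceil,\quad w=\lfloor rR/4\rfloor,\quad \ell=\lfloor\beta w/32\rfloor-2,\quad m=2^\ell.$$
Then $r\ge1$, $4^r\le\alpha$ and $16\le q\le\alpha^{3/r}$. It follows that $2w\le k$ and $mq^w\le(2q)^w\le N^{7/8}$. Since $R\ge1/c$, taking $c$ small makes $w$ as large as we need and ensures $\beta w\ge8(r+1)$.

*Step 1: the tables.* Arrange $2w$ attributes in pairs $(i,0),(i,1)$ for $i\in[w]$. For a linear map $G:\mathbb F_2^\ell\to\mathbb F_2^w$ and $v\in\mathbb F_2^\ell$, let
$$T_v=\{(i,(Gv)_i):i\in[w]\}.$$
The *box* of $v$ consists of the $q^w$ rows with arbitrary entries from $\{0,\dots,q-1\}$ on $T_v$ and zeros elsewhere. For $z\in\{0,1\}^m$, form a table from the boxes with $z_v=1$, padded to $N$ rows with zero rows.

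Let $X_v=|S\cap T_v|$ and $B_v=1+\sum_{v'\ne v}q^{X_{v'}}$. Then $D(S)\ge q^{X_v}$ if $z_v=1$, and $D(S)\le B_v$ if $z_v=0$.

Say that $S$ *reveals* $v$ if $q^{X_v}>\alpha^2B_v$. For such an $S$, an estimate with Q-error at most $\alpha$ exceeds $\alpha B_v$ exactly when $z_v=1$. A query reveals at most one index.

Swapping the two attributes of every pair with $(Gv)_i=1$ maps each $T_{v'}$ to $T_{v+v'}$. Hence all indices are revealed with the same probability $\pi$.

*Step 2: some $G$ has $\pi\ge8\delta/m$.* Choose $G$ uniformly. Let $n$ and $n_2$ count the pairs from which $S$ contains exactly one and exactly two attributes, respectively. Since $\mathbb En\ge2\beta w$ and $n\le w$, we have $n\ge\beta w$ with probability at least $\beta$.

Condition on the number of attributes that $S$ takes from each pair, and assume $n\ge\beta w$. Put $Y_v=X_v-n_2$. By symmetry of the workload, $Y_0\sim\mathrm{Bin}(n,1/2)$. For fixed $S$ and $v\ne0$, the variable $Y_v$ has the same law over the choice of $G$.

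Let $P(y)=\Pr[\mathrm{Bin}(n,1/2)\ge y]$, and let $t$ be the least integer with $P(t)\le1/(4m)$. Hoeffding's inequality gives $P(5n/8)\le e^{-n/32}\le1/(4m)$. So $1\le t\le5n/8+1$ and $t+r\le3n/4$.

For integers $y\le3n/4$ we have $\binom n{y-1}\le3\binom ny$, and hence $P(y-1)\le4P(y)$. Therefore
$$P(t+r)\ge\frac{4^{-r-2}}m,\qquad P(t-i)\le\frac{4^i}{4m}\quad(i\ge0).$$

Fix $S$. Over the choice of $G$, some $v\ne0$ has $Y_v\ge t$ with probability at most $1/4$. Moreover,
$$\mathbb E_G\sum_{v\ne0}q^{Y_v}\mathbf 1[Y_v<t]\le\frac{q^t}4\sum_{i\ge1}(4/q)^i\le\frac{q^t}4.$$
So with probability at least $1/2$ we have $B_0\le2q^{n_2+t}$. If also $Y_0\ge t+r$, an event that depends only on $S$, then $S$ reveals $0$ because $q^r\ge3\alpha^2$. Thus
$$\mathbb E_G\pi\ge\frac{\beta\,4^{-r-2}}{2m}\ge\frac{8\delta}m.$$
Fix a map $G$ with $\pi\ge8\delta/m$.

*Step 3: counting.* Given the synopsis and the histograms, guess $z_v$ by a workload-weighted majority over the queries that reveal $v$. Each wrong guess accounts for failed queries of weight at least $\pi/2$, and these sets of queries are disjoint. So at most $2\delta/\pi\le m/4$ guesses are wrong.

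An attribute's histogram is determined by the number of included boxes that use it. Hence there are at most $(m+1)^{2w}$ collections of histograms. A Hamming ball of radius $m/4$ has at most $2^{0.82m}$ points, so
$$2^M(m+1)^{2w}\,2^{0.82m}\ge2^m.$$
For large $w$ this gives $M\ge2^{\beta w/64}$. Finally, $w\ge rR/8$ and $r\ge\frac16\log_4(\beta/\delta)=\Omega_\beta(\log(1/\delta))$. ∎

Solving the two theorems for $\alpha$ gives the following.

**O1: The best Q-error at a fixed high percentile is about $N^{1/\log M}$.** Fix $p$ and $\delta\le p(1-p)/1024$. Let $k\ge\log N$ and $\log^2k\le M\le N^{c'}$, for a small constant $c'>0$. As $N\to\infty$, the least $\alpha$ attainable with $M$ bits satisfies
$$N^{\Omega(1/\log M)}\le\alpha\le N^{O(\log\log M/\log M)}.$$
Also, for any fixed $\delta>0$ and $0<a<1$, Theorem 1 gives Q-error $(\log N)^{O(1/a)}$ with $N^a$ bits.

### B. What About the Average Q-error?

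The accuracy tables in [1] report mean Q-errors. The next statement adapts the argument of [5] to that metric.

**Proposition 1.** *Let $k\ge\log N$ and $M=N^{o(1)}$. For every $M$-bit synopsis, some table has mean Q-error at least $N^{1/2-o(1)}$ under $\mu_{1/2}$.*

*Proof.* Fix $\zeta>0$ and put $m=M+1$. Take $w=O_\zeta(\log m)$ blocks of $\lceil2/\zeta\rceil$ attributes, so that $k_0=o(\log N)$ attributes are used. Form each of $m$ sets $T_v$ by choosing one random attribute per block. By Hoeffding's inequality, some outcome has all pairwise intersections of size at most $\zeta w$.

Build tables from boxes as above, with $q=\lfloor(N/m)^{1/w}\rfloor$, so that $q^w=N^{1-o(1)}$. Two of the $2^m$ tables share a synopsis, and they differ in some bit $z_v$.

With probability $2^{-k_0}=N^{-o(1)}$, the query meets the used attributes exactly in $T_v$. The two counts then differ by a factor of at least $q^w/(1+mq^{\zeta w})=N^{1-\zeta-o(1)}$. One of the two Q-errors is at least the square root of this factor. So one table has mean Q-error at least $N^{(1-\zeta)/2-o(1)}$, and $\zeta$ was arbitrary. ∎

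**O2: Small synopses improve percentile guarantees but not guarantees on the mean.** The constant estimate $\sqrt N$ already matches Proposition 1. In contrast, $\log^2N$ bits make any fixed percentile below 100% equal to $N^{o(1)}$.

## VI. Can the Synopsis Handle Filters and Pre-Specified Sketches?

### A. How Do Range Predicates Affect the Guarantee?

**Corollary 2.** *Fix $p$. Storing $O(kR/\delta)$ synopses from Theorem 1, and as many attribute values, gives the following guarantee. For every predicate $A_j\le v$ or $A_j\ge v$ on an attribute $A_j$ with a nonempty result, the filtered count has Q-error at most $\alpha^{3/2}$ with probability at least $1-2\delta$ over $S\sim\mu_p$.*

*Proof.* Consider $A_j\le v$; the other direction is symmetric. Let $f_v$ be the logarithm of the filtered count divided by $\log N$. It is pointwise nondecreasing in $v$.

With $\varepsilon=1/(2R)$, group the values $v$ that occur in the table by $\lfloor\mathbb E_{\mu_p}f_v/(\varepsilon\delta)\rfloor$. This gives at most $1/(\varepsilon\delta)+1$ intervals. For each interval, store its least value $v_0$ and the synopsis of that filtered table, padded to $N$ rows with duplicates.

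Within an interval, $f_v-f_{v_0}$ is nonnegative and has mean at most $\varepsilon\delta$. So it exceeds $\varepsilon$ with probability at most $\delta$. Otherwise, answering with $v_0$ loses a further factor of at most $N^\varepsilon=\sqrt\alpha$. ∎

For two-sided ranges of selectivity at least $s$, take every $\lceil sN\rceil$-th value in sorted order as a pivot. Each such range contains a pivot and is the union of two ranges that end there. Apply Corollary 2 on each side of each pivot and return the larger estimate. This costs a factor $O(1/s)$ in space and a factor 2 in both Q-error and failure probability.

**O3: For one-sided filters, the guarantee does not depend on selectivity.** In particular, it covers filters that leave a precomputed sample empty, a failure documented in [1].

### B. Do Sketches on Random Attribute Sets Suffice?

**Corollary 3.** *Suppose a workload has an $(\alpha,\delta)$-accurate $M$-bit synopsis. Draw $n=O(M/\delta)$ queries from it, independently of the table, and obtain their counts within a factor 2. With probability $0.99$, these values determine an estimator with Q-error at most $4\alpha$ on a $1-4\delta$ fraction of the workload.*

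*Proof.* This is the Occam argument [17]. Choose the $M$-bit string with the fewest training estimates that differ from their labels by a factor above $2\alpha$. By Chernoff bounds, the true synopsis has at most $2\delta n$ such estimates, except with probability $e^{-\delta n/3}$. A string whose Q-error exceeds $4\alpha$ on more than $4\delta$ of the workload has more than $2\delta n$, except with probability $e^{-\delta n/2}$. Take a union bound over the $2^M$ strings. ∎

**O4: Sketches placed before the data arrive determine most other counts approximately.** The labels may come from one-pass distinct-count sketches or from executed queries. The search in this corollary takes time exponential in $M$.

**A by-product for learning.** An XOS function is a maximum of linear functions with nonnegative weights. Feldman and Vondrák show that an XOS function with range $[0,1]$ lies in $\mathcal H_1$. They also show that its squared Fourier coefficients above degree $\Delta$ sum to at most $5/(4\Delta^2)$ under $\mu_{1/2}$ [9, Eq. (1) and proof of Cor. 3.4].

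For $0<\varepsilon\le1/2$, apply Lemma 3 with $\Delta=\lceil2/\varepsilon\rceil$ and $\xi=\varepsilon^2/4$. This gives an approximation within $\varepsilon$ in $L^2$ that has $(1/\varepsilon)^{O(1/\varepsilon)}$ terms. Least squares over the finite class of rounded and clipped polynomials of this form learns to error $O(\varepsilon)$ from $(1/\varepsilon)^{O(1/\varepsilon)}\log k$ uniform examples.

The bounds in [9] are $\min(k,2^{1/\varepsilon})^{O(1/\varepsilon)}\log k$ from above and $2^{\Omega(1/\varepsilon)}$ from below. Our improvement concerns the number of examples, not the running time.

## VII. Discussion

**Main Findings.**

- **On Q1:** Every table has a small synopsis for most of its queries, whatever the correlations between its attributes (Theorem 1).
- **On Q2:** For fixed $p$, in the range of Theorem 2 and apart from the factor $\log k$ in $M$, the optimal trade-off is
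$$\log M\cdot\log\alpha\approx\log N\cdot\log(1/\delta),$$
within a factor $O(\log\log N)$. No comparable gain is possible for the mean Q-error (O1, O2).
- **On Q3:** One-sided filters cost a factor $O(kR/\delta)$, and sketches on random attribute sets carry enough information (O3, O4).

**Research Opportunities.**

- **Closing the gap.** Our exponents differ by the factor $\log\Lambda\le\log\log N$, which we have not removed. For the stratified workload they differ by a further factor $\log(1/\delta)$.
- **Practical constants and real workloads.** The constants are large, and we make no claim about performance at the table sizes used in [1]. The upper bound also relies on randomly drawn attribute sets, and real query logs may be far from random.

## VIII. Conclusion

Estimating most GROUP-BY counts of a table takes far less information than estimating all of them. We determined the exponent of the required synopsis size within a doubly logarithmic factor. The upper bound stores a few Fourier coefficients of smoothed threshold tests, and the lower bound hides bits in boxes indexed by a random linear code.
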